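\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\def\F{\mathcal F}
\def\I{\mathcal I}
\def\E{\mathbb E}
\newcommand{\no}[1]{\overline{#1}}

\title{Conjunction of Two Conditional Events and Frank T-norms: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conjunction and Frank T-norms: A Short Proof}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the representation, due to Gilio and Sanfilippo, of the conjunction of two conditional events by Frank t-norms $T_\lambda$. If $A,B,H,K$ are logically independent, the coherent previsions of $(A|H)\wedge(B|K)$ are the values $T_\lambda(P(A|H),P(B|K))$ with $\lambda\in[0,+\infty]$. If $A=B$ and $A,H,K$ are logically independent, they are the values with $\lambda\in[0,1]$. In the second and harder case, the lower bound comes from the sign of a covariance, and both bounds are attained on the sides of one triangle. The proof starts from the definition of coherence and needs no linear systems, no recursive check of coherence, and no separate treatment of zero probabilities.
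\keywords{Coherence, Conditional Event, Conjunction, Covariance, Frank t-norm.}
\end{abstract}

\section{Introduction}
This paper is set in de Finetti's theory of coherent previsions. In that theory Gilio and Sanfilippo defined the conjunction of conditional events as a conditional random quantity (\cite{GiSa14,GiSa19,GiSa20}; for earlier related notions see \cite{Kauf09,McGe89}). Let $x$, $y$, $z$ be the values assessed on $A|H$, $B|K$ and their conjunction. The main result of \cite{Source} is that the conjunction is a Frank t-norm $T_\lambda(A|H,B|K)$, where $\lambda$ ranges over $[0,+\infty]$ if $A,B,H,K$ are logically independent (\cite[Theorem~4]{Source}), and over $[0,1]$ if $A=B$ and $A,H,K$ are logically independent (\cite[Theorems~5 and~6]{Source}). The first statement is deduced there from the Fr\'echet-Hoeffding bounds of \cite{GiSa14}. Most of the work goes into the second one, that is, into showing that the coherent values of $z$ are those with $xy\le z\le\min\{x,y\}$. For this purpose a linear system in six unknowns is solved in several cases, depending on the order of $x$ and $y$ and on whether they vanish, and a recursive criterion of coherence is applied in each case. The only other proof known to us, in \cite[Theorem~17]{GiSa21}, follows the same plan.

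We prove both statements in full, without using any earlier theorem on coherence or on conjunctions. Three observations suffice. First, for the family at hand a single convex hull decides coherence. Second, $z-xy$ is a covariance, and when $A=B$ the two deviations from the mean never have opposite signs. Third, for fixed $y$, the graphs of $x\mapsto xy$ and $x\mapsto\min\{x,y\}$ form the boundary of a triangle, so that only three points have to be located in the hull. The case $HK=\emptyset$ (\cite[Theorem~7]{Source}) then takes two lines. Remarks~\ref{REM:OLD} and~\ref{REM:COMPARE} specify what is taken from earlier work. The further results of \cite{Source} on three conditional events are not treated here.

\section{Preliminary Notions and Results}
Events are identified with their indicators. Throughout, $A,B,H,K$ are events such that none of $AH$, $\no{A}H$, $BK$, $\no{B}K$ is impossible; this holds under the hypotheses of each theorem below. Given $x=P(A|H)$ and $y=P(B|K)$, the two conditional events are the random quantities
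\begin{equation}\label{EQ:XY}
X=A|H=x+H(A-x),\qquad Y=B|K=y+K(B-y).
\end{equation}

\begin{definition}[\cite{GiSa14}]
The conjunction $Z=(A|H)\wedge(B|K)$, with assessed prevision $z$, is the conditional random quantity
\[
Z=AHBK+x\,\no{H}BK+y\,AH\no{K}+z\,\no{H}\,\no{K},
\]
whose conditioning event is $H\vee K$.
\end{definition}

Bets on the family $\F=\{X,Y,Z\}$, with real stakes $s_1,s_2,s_3$, produce the gain $G=s_1(X-x)+s_2(Y-y)+s_3(Z-z)$. Coherence has its usual meaning (see, e.g., \cite[Definition~1]{GiSa21}).

\begin{definition}
The assessment $(x,y,z)$ on $\F$ is coherent if every nonempty subfamily of $\F$ passes the following test: no choice of stakes on its members makes $G$ strictly positive throughout the disjunction of their conditioning events.
\end{definition}

Let $(x,y)\in[0,1]^2$ and let $T$ be a t-norm. When $H\vee K$ is true, one of $X,Y$ equals $0$ or $1$, and $Z=XY=T(X,Y)$. When it is false, $(X,Y,Z)=(x,y,z)$. Therefore
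\begin{equation}\label{EQ:REP}
z=T(x,y)\quad\Longrightarrow\quad (A|H)\wedge(B|K)=T(A|H,B|K).
\end{equation}
Let $\I$ be the convex hull of the finitely many values taken by $(X,Y,XY)$ on $H\vee K$. The standard geometrical description of coherence takes here the following simple form.

\begin{lemma}\label{LEM:HULL}
The assessment $(x,y,z)$ on $\F$ is coherent if and only if $(x,y)\in[0,1]^2$ and $(x,y,z)\in\I$.
\end{lemma}
\begin{proof}
The subfamilies $\{X\}$ and $\{Y\}$ pass the test exactly when $x,y\in[0,1]$. For every other subfamily the disjunction of the conditioning events is $H\vee K$, so its test is the test for $\F$ with some stakes set to zero. Finally, $\F$ fails the test exactly when a plane strictly separates $(x,y,z)$ from the values of $(X,Y,Z)$ on $H\vee K$, that is, when $(x,y,z)\notin\I$. \qed
\end{proof}

Reading the weights of a convex combination as probabilities, we see that for a coherent assessment there is a probability distribution on $H\vee K$ whose expectation $\E$ satisfies
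\begin{equation}\label{EQ:MOM}
\E(X)=x,\qquad \E(Y)=y,\qquad \E(XY)=z.
\end{equation}

The Frank t-norms (\cite{Fran79}) are $T_0(x,y)=\min\{x,y\}$, $T_1(x,y)=xy$, $T_{+\infty}(x,y)=\max\{x+y-1,0\}$ and, for the remaining $\lambda>0$,
\[
T_\lambda(x,y)=\log_\lambda\Big(1+\frac{(\lambda^x-1)(\lambda^y-1)}{\lambda-1}\Big).
\]
As in \cite{Source}, we use two textbook facts (\cite{KlMP00}): $T_\lambda(x,y)$ is continuous in $\lambda\in[0,+\infty]$, and $T_{+\infty}\le T_\lambda\le T_0$. It is also well known that $T_\lambda\ge T_1$ for $0<\lambda<1$. Indeed, with $c=\frac{\lambda^y-1}{\lambda-1}\in[0,1]$, concavity of $t\mapsto t^x$ gives $\lambda^{T_\lambda(x,y)}=1-c+c\lambda^x\le(1-c+c\lambda)^x=\lambda^{xy}$. Hence, by the intermediate value theorem, for all $(x,y)\in[0,1]^2$,
\begin{align}
\{T_\lambda(x,y):\lambda\in[0,+\infty]\}&=[\max\{x+y-1,0\},\,\min\{x,y\}],\label{EQ:R1}\\
\{T_\lambda(x,y):\lambda\in[0,1]\}&=[xy,\,\min\{x,y\}].\label{EQ:R2}
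\end{align}

\section{Representation of $(A|H)\wedge(B|K)$}
We begin with \cite[Theorem~4]{Source}, together with the bounds on which it rests.

\begin{theorem}\label{THM:IND}
Let $A,B,H,K$ be logically independent. An assessment $(x,y,z)$ on $\{A|H,B|K,(A|H)\wedge(B|K)\}$ is coherent if and only if $(x,y)\in[0,1]^2$ and
\begin{equation}\label{EQ:FH}
\max\{x+y-1,0\}\le z\le\min\{x,y\}.
\end{equation}
Equivalently, $(x,y)\in[0,1]^2$ and $z=T_\lambda(x,y)$ for some $\lambda\in[0,+\infty]$. For any such $\lambda$, one has $(A|H)\wedge(B|K)=T_\lambda(A|H,B|K)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{LEM:HULL} we may assume $(x,y)\in[0,1]^2$. Condition (\ref{EQ:FH}) says that the four numbers
\[
z,\qquad x-z,\qquad y-z,\qquad 1-x-y+z,
\]
whose sum is $1$, are nonnegative. Under coherence they are nonnegative, being by (\ref{EQ:MOM}) the expectations of $XY$, $X(1-Y)$, $(1-X)Y$, $(1-X)(1-Y)$. Conversely, if they are nonnegative, they express $(x,y,z)$ as a convex combination of $(1,1,1)$, $(1,0,0)$, $(0,1,0)$, $(0,0,0)$. These are the values of $(X,Y,XY)$ on $HK$, so $(x,y,z)\in\I$ and the assessment is coherent. The statements on $T_\lambda$ follow from (\ref{EQ:R1}) and (\ref{EQ:REP}). \qed
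\end{proof}

\begin{remark}\label{REM:OLD}
Once Lemma~\ref{LEM:HULL} is available, this is just the classical argument for two unconditional events. For conditional events the bounds (\ref{EQ:FH}) are due to \cite[Theorem~7]{GiSa14}, and the tetrahedron spanned by the four points is used in \cite{GiSa19,Source}. On $H\vee K$ the four products agree with the conditional constituents of \cite{GiSa20}.
\end{remark}

\section{Representation of $(A|H)\wedge(A|K)$}
We now come to \cite[Theorems~5 and~6]{Source}. By (\ref{EQ:MOM}) and (\ref{EQ:XY}), every coherent assessment on $\F$ satisfies
\begin{equation}\label{EQ:COV}
z-xy=\E[(X-x)(Y-y)]=\E[HK(A-x)(B-y)].
\end{equation}

\begin{theorem}\label{THM:MAIN}
Let $A,H,K$ be logically independent. An assessment $(x,y,z)$ on $\{A|H,A|K,(A|H)\wedge(A|K)\}$ is coherent if and only if $(x,y)\in[0,1]^2$ and
\[
xy\le z\le\min\{x,y\}.
\]
Equivalently, $(x,y)\in[0,1]^2$ and $z=T_\lambda(x,y)$ for some $\lambda\in[0,1]$. For any such $\lambda$, one has $(A|H)\wedge(A|K)=T_\lambda(A|H,A|K)$.
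\end{theorem}
\begin{proof}
Again we may assume $(x,y)\in[0,1]^2$.

\emph{Necessity.} Since $XY\le X$ and $XY\le Y$, (\ref{EQ:MOM}) gives $z\le\min\{x,y\}$. Since $(A-x)(A-y)$ equals $(1-x)(1-y)$ or $xy$, it is nonnegative, and (\ref{EQ:COV}) gives $z\ge xy$.

\emph{Sufficiency.} On $\no{A}H\no{K}$, $AH\no{K}$, $\no{A}HK$, $AHK$ the vector $(X,Y,XY)$ equals $(0,y,0)$, $(1,y,y)$, $(0,0,0)$, $(1,1,1)$, respectively. The point $(y,y,y)$ lies between the last two. So $\I$ contains the (possibly degenerate) triangle with vertices
\[
(0,y,0),\qquad (y,y,y),\qquad (1,y,y).
\]
As $u$ runs over $[0,1]$, the point $(u,y,uy)$ traces one side of this triangle and $(u,y,\min\{u,y\})$ traces the other two (Figure~\ref{FIG:TRI}). Taking $u=x$, we see that $\I$ contains every $(x,y,z)$ with $xy\le z\le\min\{x,y\}$. By Lemma~\ref{LEM:HULL} these assessments are coherent.

The statements on $T_\lambda$ follow from (\ref{EQ:R2}) and (\ref{EQ:REP}). \qed
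\end{proof}

\begin{figure}[tbh]
\centering
\begin{tikzpicture}[scale=6]
\filldraw[fill=black!10,thick] (0,0)--(0.45,0.45)--(1,0.45)--cycle;
\draw[very thick] (0.35,0.1575)--(0.35,0.35);
\fill (0.35,0.1575) circle (0.008);
\fill (0.35,0.35) circle (0.008);
\node[left] at (0,0) {$(0,y,0)$};
\node[above] at (0.45,0.45) {$(y,y,y)$};
\node[above] at (1,0.45) {$(1,y,y)$};
\node[below right] at (0.35,0.1575) {$(x,y,xy)$};
\node[left] at (0.33,0.36) {$(x,y,\min\{x,y\})$};
\end{tikzpicture}
\caption{The triangle in the proof of Theorem~\ref{THM:MAIN}, drawn in the plane where the second coordinate is $y$. The Product t-norm is the chord of the Minimum t-norm.}
\label{FIG:TRI}
\end{figure}

\begin{remark}\label{REM:COMPARE}
The hull $\I$ is the one considered in \cite{Source}. There the lower bound is obtained by finding the plane $yX+xY-Z=xy$ and checking the position of six points with respect to it. Formula (\ref{EQ:COV}) replaces this check by the factorization $Z-yX-xY+xy=(X-x)(Y-y)$, valid on $H\vee K$. The two sides of the triangle which meet at $(0,y,0)$ correspond to two of the explicit solutions listed in \cite{Source}. Closing the triangle makes all the other solutions unnecessary, together with the divisions by $x$ and $y$ and the cases they cause. Lemma~\ref{LEM:HULL} removes the need to ask, for each solution, whether $H$ or $K$ receives weight zero.
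\end{remark}

\begin{remark}\label{REM:WEAK}
The proof of Theorem~\ref{THM:MAIN} only uses that $\no{A}H\no{K}$, $AH\no{K}$, $\no{A}HK$ and $AHK$ are possible. The theorem therefore holds under this weaker hypothesis, which allows $K\subset H$. For instance, with $H$ the sure event, it applies to $A\wedge(A|K)$ for logically independent $A$ and $K$.
\end{remark}

Formula (\ref{EQ:COV}) also settles the case of incompatible conditioning events. The next result is \cite[Theorem~7]{Source} when $A=B$; the product formula for $HK=\emptyset$ goes back to \cite{GiSa14}. Reading it as absence of correlation is not new; for a related discussion of independence see \cite{GOPS24}.

\begin{theorem}
Let $HK=\emptyset$, and let $AH$, $\no{A}H$, $BK$, $\no{B}K$ be possible. An assessment $(x,y,z)$ on $\F$ is coherent if and only if $(x,y)\in[0,1]^2$ and $z=xy$. In this case $(A|H)\wedge(B|K)=T_1(A|H,B|K)$.
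\end{theorem}
\begin{proof}
Under coherence, (\ref{EQ:COV}) gives $z=xy$. Conversely, $(x,y,xy)$ lies between $(0,y,0)$ and $(1,y,y)$, the values of $(X,Y,XY)$ on $\no{A}H$ and $AH$. Now apply Lemma~\ref{LEM:HULL} and (\ref{EQ:REP}). \qed
\end{proof}

\section{Conclusions}
We have derived, directly from the betting definition of coherence, the results of \cite{Source} on the conjunction of two conditional events. For logically independent $A,B,H,K$ the problem reduces to the classical one for two events. For $A=B$, with $A,H,K$ logically independent, the Product t-norm is a lower bound because $A|H$ and $A|K$ cannot be negatively correlated, and all values up to the Minimum t-norm are coherent because they lie in a triangle contained in $\I$. The same argument shows that, in this case, only four of the eight constituents generated by $A,H,K$ need to be possible.

\begin{thebibliography}{10}

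\bibitem{Fran79}
Frank, M.J.: On the simultaneous associativity of $F(x,y)$ and $x+y-F(x,y)$. Aequationes Math. 19, 194--226 (1979)

\bibitem{GOPS24}
Gilio, A., Over, D., Pfeifer, N., Sanfilippo, G.: On independence and compound and iterated conditionals. In: Human and Artificial Rationalities (HAR 2023), pp. 159--177. Springer (2024)

\bibitem{GiSa14}
Gilio, A., Sanfilippo, G.: Conditional random quantities and compounds of conditionals. Studia Logica 102(4), 709--729 (2014). arXiv:1304.4990

\bibitem{GiSa19}
Gilio, A., Sanfilippo, G.: Generalized logical operations among conditional events. Applied Intelligence 49, 79--102 (2019). arXiv:1804.10447

\bibitem{Source}
Gilio, A., Sanfilippo, G.: Conjunction of conditional events and t-norms. arXiv:1903.07905 (2019)

\bibitem{GiSa20}
Gilio, A., Sanfilippo, G.: Algebraic aspects and coherence conditions for conjoined and disjoined conditionals. Int. J. Approx. Reason. 126, 98--123 (2020). arXiv:1909.11996

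\bibitem{GiSa21}
Gilio, A., Sanfilippo, G.: Compound conditionals, Fr\'echet-Hoeffding bounds, and Frank t-norms. Int. J. Approx. Reason. 136, 168--200 (2021). arXiv:2010.14382

\bibitem{Kauf09}
Kaufmann, S.: Conditionals right and left: probabilities for the whole family. J. Philos. Logic 38, 1--53 (2009)

\bibitem{KlMP00}
Klement, E.P., Mesiar, R., Pap, E.: Triangular Norms. Kluwer, Dordrecht (2000)

\bibitem{McGe89}
McGee, V.: Conditional probabilities and compounds of conditionals. Philos. Rev. 98, 485--541 (1989)

\end{thebibliography}
\end{document}
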